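# W2GANs That Beat PCA Have No Proximal Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial networks (GANs) may have no Nash equilibria. Farnia and Ozdaglar therefore introduced the proximal equilibrium, and proved that it exists for the second-order Wasserstein GAN (W2GAN) under a convexity assumption. In this work, we ask what a generator can look like at such an equilibrium. We consider data with a positive density on $\mathbb R^d$, a latent dimension $k$ with $d\ge 6k+2$, and a generator class closed under rotations of the output. We prove that, at every proximal equilibrium, the output of a neural generator lies in an affine subspace of dimension at most $k+\lfloor k/2\rfloor^2$, whatever its width and depth. For ReLU generators the bound is $k$. Hence, once the class fits the data better than principal component analysis (PCA) with that many components, no proximal equilibrium exists for any positive proximal parameter. The first bound covers all Lipschitz generators whose support has a smooth piece. In that class it is sharp for every $k$, and it is attained by generators built from complex projective spaces.

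## 1 Introduction

A GAN [1] learns the distribution of a data vector $X\in\mathbb R^d$ through a zero-sum game
$$\min_{G\in\mathcal G}\ \max_{D\in\mathcal D}\ V(G,D).$$
The generator $G$ transforms a latent vector $Z\in\mathbb R^k$, usually with $k\ll d$, and the discriminator $D$ compares $G(Z)$ with $X$.

Farnia and Ozdaglar [2] showed that this game may lack Nash equilibria. Their *proximal equilibrium* lets the discriminator answer a deviation of the generator, at a price equal to $\lambda/2$ times the squared Sobolev norm of its own change. For the W2GAN, they proved that the distance-minimizing generator gives a proximal equilibrium if the optimal discriminators of the generators in $\mathcal G$ form a convex set.

At $\lambda=0$ every distance-minimizing generator gives an equilibrium. One might therefore expect that convexity can be dropped by taking $\lambda>0$ small enough. This leads to the question: which generative models can occur at a proximal equilibrium? We find that:

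> *At a proximal equilibrium, a generator with $k$ latent coordinates spans at most $k+\lfloor k/2\rfloor^2$ dimensions.*

The only deviations we use are small rotations of the output. We first show that they force the discriminator to be differentiable outside a set of zero $(d-1)$-dimensional measure. It follows that the second fundamental form at one point of the generated manifold controls the whole affine hull. The Sobolev norm then imposes an eigenvalue multiplicity condition on this form, and the bound follows by linear algebra. Finally, we construct proximal equilibria that attain the bound.

## 2 Related Work

Proximal equilibria were defined in [2]. The work [3] uses a proximal duality gap to monitor training, and takes the existence of these equilibria as given. A different relaxation, local minimax optimality, is studied in [4]. For linear generators and Gaussian data, [5] shows that the W2GAN recovers PCA. Our results concern nonlinear generators and general data. We know of no earlier restriction on the shape of the generator at a proximal equilibrium.

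Regarding optimal transport onto a lower-dimensional target, [6] shows that continuity of the optimal map for *all* smooth marginals requires a flatness condition on the target. We deal with one given pair of marginals and a map that may be discontinuous, and curved targets do occur. For $C^2$ potentials, [7, Theorem 4] identifies the fibers of the optimal map by an open-and-closed argument. Claim 1 in Appendix A.3 is a version of that result for nonsmooth potentials.

In differential geometry, a set has the *two-piece property* [8] if every half-space meets it in a connected set. Kuiper [9] proved that a smooth closed $k$-manifold with this property spans at most $k(k+3)/2$ dimensions. The idea of bounding the span through the second fundamental form is his, and the embeddings of projective spaces that we use are classical in that theory [9, 10]. Our bound is about half of Kuiper's, and it needs neither compactness nor global smoothness. Finally, [11] determines how large a space of symmetric matrices must be to contain *some* nonzero matrix with a multiple largest eigenvalue. Our Lemma 2 bounds spaces in which *every* positive largest eigenvalue is multiple.

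## 3 An Initial Example on Proximal Equilibrium

This section is a heuristic illustration, and no proof depends on it.

Let $X\sim\mathcal N(0,\operatorname{diag}(\sigma^2,1))$ with $\sigma>1$, and let the generator output $\pm w$ with equal probabilities. The best choice is $w=(a,0)$ with $a=\mathbb E|X_1|$. Its optimal discriminator $\frac12|x|^2-a|x_1|$ has a ridge along the line $x_1=0$.

Rotating $w$ by a small angle $t>0$ increases the transport cost by order $t^2$. To keep up, the discriminator must change its slope in $x_2$ by about $at$ on one side of the ridge and by $-at$ on the other. These two changes do not match along the ridge. Interpolating between them on a strip of width $s$ costs about $\lambda t^2/s$ in penalty and loses about $ts$ in objective. The total is at least of order $\sqrt\lambda\,t^{3/2}$, which exceeds $t^2$. So the rotation benefits the generator for every $\lambda>0$.

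## 4 Review of W2GANs and Proximal Equilibrium

### 4.1 The W2GAN problem

For the cost $c(x,y)=\frac12|x-y|^2$, the discriminators are the functions $D=\frac12|\cdot|^2-\phi$, where the *potential* $\phi:\mathbb R^d\to\mathbb R$ is convex and $\mathbb E|\phi(X)|<\infty$. With $\phi^*$ the Fenchel conjugate, the objective $\mathbb E D(X)-\mathbb E D^c(G(Z))$ of [2] equals
$$V(G,D)=\tfrac12\mathbb E|X|^2+\tfrac12\mathbb E|G(Z)|^2-\mathbb E\phi(X)-\mathbb E\phi^*(G(Z)).\tag{4.1}$$
We make the following assumptions.

- **(A1)** $X$ has a positive continuous density $p$ on $\mathbb R^d$, and $\mathbb E|X|^2<\infty$.
- **(A2)** $Z\in\mathbb R^k$, $k\ge1$, has finite moments of all orders. Every $G\in\mathcal G$ is Lipschitz, and $RG\in\mathcal G$ for every rotation $R$ of $\mathbb R^d$.

Assumption (A1) holds for any finite data set perturbed by Gaussian noise. The rotation condition holds for networks with a fully connected affine output layer, including under spectral or Frobenius norm constraints.

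By Kantorovich duality and Brenier's theorem [12], $\max_D V(G,D)=\frac12W_2^2(P_X,P_{G(Z)})$. Moreover, $D$ is a maximizer exactly when $\nabla\phi(X)$ has the law of $G(Z)$. We write $S_G$ for the support of this law.

### 4.2 Proximal equilibrium

The proximal objective for the Sobolev semi-norm is
$$V^{\rm prox}_\lambda(G,D)=\sup_{\widetilde D\in\mathcal D}\ V(G,\widetilde D)-\frac\lambda2\,\mathbb E\big|\nabla\widetilde D(X)-\nabla D(X)\big|^2 .$$
We use the characterization in [2, Proposition 2] as the definition.

**Definition 1.** The pair $(G^*,D^*)$ is a *$\lambda$-proximal equilibrium* if, for all $G\in\mathcal G$ and $D\in\mathcal D$,
$$V(G^*,D)\le V(G^*,D^*)\le V^{\rm prox}_\lambda(G,D^*).$$
We call it *rotation-stable* if the first inequality holds and, for some $\lambda>0$, the second holds for $G=RG^*$ with all rotations $R$ near the identity.

Every $\lambda$-proximal equilibrium with $\lambda>0$ is rotation-stable. So is every pair that is such an equilibrium only locally in the generator.

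## 5 Discriminators at a Proximal Equilibrium

Our first theorem shows that the ridge of Section 3 is a general obstruction. We write $\mathcal H^j$ for $j$-dimensional Hausdorff measure.

**Theorem 1.** *Assume (A1), (A2) and $d\ge6k+2$. If $(G^*,D^*)$ is rotation-stable, then:*

- *the set where $D^*$ is not differentiable is $\mathcal H^{d-1}$-null;*
- *every open half-space meets $S_{G^*}$ in a connected or empty set.*

*Proof.* See Appendix A.1. ∎

The theorem needs no smoothness beyond the Lipschitz condition, and it allows discrete latent vectors.

## 6 Generators at a Proximal Equilibrium

To bound the dimension, we need smoothness near just one point of the support.

**Definition 2.** A generator $G$ is *regular* if, for some open set $O$, the set $S_G\cap O$ is nonempty and contained in a $k$-dimensional embedded $C^2$ submanifold. It is *flat somewhere* if this submanifold can be taken to be an affine subspace.

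**Proposition 1.** *For any latent distribution, every finite network with ReLU, leaky ReLU, ELU, softplus, sigmoid or tanh activations is regular. Every generator with finitely many affine pieces, such as a ReLU network, is flat somewhere.*

*Proof.* See Appendix A.2. ∎

Define $N(k)=k+\lfloor k/2\rfloor^2$. The following is our main result.

**Theorem 2.** *Assume (A1), (A2) and $d\ge6k+2$, and let $(G^*,D^*)$ be rotation-stable.*

- *If $G^*$ is regular, then $S_{G^*}$ lies in an affine subspace of dimension at most $N(k)$.*
- *If $G^*$ is flat somewhere, then $S_{G^*}$ lies in an affine subspace of dimension $k$.*

*Proof.* See Appendix A.3. ∎

For example, take $k=100$ and $d=64\times64\times3=12288$. At equilibrium, any network in Proposition 1 spans at most $2600$ dimensions, and a ReLU network spans at most $100$. For $k\ge22$ we have $N(k)\ge6k+1$, so the first bound holds without any condition on $d$.

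Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of the covariance of $X$, and let $\operatorname{PCA}(r)=\sum_{i>r}\sigma_i^2$.

**Corollary 1.** *Assume (A1), (A2) and $d\ge6k+2$. The W2GAN has no $\lambda$-proximal equilibrium for any $\lambda>0$ in either of these cases:*

- *all generators are regular, and one of them has $W_2^2(P_X,P_{G(Z)})<\operatorname{PCA}(N(k))$;*
- *all generators are flat somewhere, and one of them has $W_2^2(P_X,P_{G(Z)})<\operatorname{PCA}(k)$.*

*For standard Gaussian $Z$ and any data satisfying (A1), the second case holds for one-hidden-layer ReLU networks of every sufficiently large width.*

*Proof.* See Appendix A.4. ∎

In particular, the convexity assumption of [2, Theorem 2] fails for these classes whenever a distance-minimizing generator exists.

## 7 Existence of Curved Proximal Equilibria

The quadratic term in $N(k)$ cannot be reduced, even for global equilibria.

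**Theorem 3.** *Let $k\ge1$, $0\le n\le k/2$ and $d\ge k+n^2$ be integers, and let $Z\sim\mathcal N(0,I_k)$. There are data satisfying (A1), a regular Lipschitz generator $G^*$ and a discriminator $D^*$ such that:*

- *the affine hull of $S_{G^*}$ has dimension $k+n^2$;*
- *for the class $\mathcal G=\{RG^*+b: R\in O(d),\ b\in\mathbb R^d\}$, the pair $(G^*,D^*)$ is a $\lambda$-proximal equilibrium for all sufficiently small $\lambda>0$.*

*For $n=0$, the generator $G^*$ is linear.*

*Proof.* See Appendix A.5. ∎

The choices $n=\lfloor k/2\rfloor$ and $n=0$ show that both bounds of Theorem 2 are sharp. The support in Theorem 3 is $\mathbb{CP}^n\times\mathbb R^{k-2n}$, with $\mathbb{CP}^n$ embedded by rank-one Hermitian projections.

**Remark 1.** Our results concern the W2GAN with its full discriminator class. They do not cover first-order Wasserstein GANs, compactly supported data, or output layers that break rotation invariance. We do not claim that the condition $d\ge6k+2$ is optimal.

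## References

[1] I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

[2] F. Farnia and A. Ozdaglar. GANs may have no Nash equilibria. arXiv:2002.09124.

[3] S. Sidheekh, A. Aimen and N. C. Krishnan. On characterizing GAN convergence through proximal duality gap. *ICML*, 2021.

[4] C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

[5] S. Feizi, F. Farnia, T. Ginart and D. Tse. Understanding GANs: the LQG setting. arXiv:1710.10793.

[6] B. Pass. Regularity of optimal transportation between spaces with different dimensions. arXiv:1008.1544.

[7] R. J. McCann and B. Pass. Optimal transportation between unequal dimensions. arXiv:1805.11187.

[8] T. F. Banchoff. The two-piece property and tight $n$-manifolds-with-boundary in $E^n$. *Trans. Amer. Math. Soc.* 161, 1971.

[9] N. H. Kuiper. Minimal total absolute curvature for immersions. *Invent. Math.* 10, 1970.

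[10] S.-S. Tai. Minimum imbeddings of compact symmetric spaces of rank one. *J. Differential Geom.* 2, 1968.

[11] S. Friedland and R. Loewy. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. *Pacific J. Math.* 62, 1976.

[12] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[13] L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29, 1979.

[14] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[15] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[16] H. Federer. *Geometric Measure Theory*. Springer, 1969.

## Appendix A: Proofs

Let $\phi$ be the potential of $D^*$, let $\Sigma$ be the set where it is not differentiable, and put $T=\nabla\phi$ and $S=S_{G^*}$. We use four standard facts.

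- **(F1)** The subdifferential $\partial\phi$ is locally bounded, has a closed graph, and shrinks to $\{T(x)\}$ near each $x\notin\Sigma$. Since $p>0$ and $T(X)\in S$ almost surely, every $\partial\phi(x)$ meets $S$.
- **(F2)** $\Sigma$ is covered by countably many Lipschitz graphs over hyperplanes [13].
- **(F3)** Removing an $\mathcal H^{j-1}$-null set from a connected open subset of $\mathbb R^j$ leaves a dense connected set. Indeed, almost every ray from a remaining point misses the removed set.
- **(F4)** Let $\mathcal A=\{e_ie_j^T-e_je_i^T:i\ne j\}$. Then $|v|^2|w|^2=(v\cdot w)^2+\frac12\sum_{A\in\mathcal A}(v\cdot Aw)^2$.

Constants $C$ may change from line to line and never depend on $t$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $(G^*,D^*)$ be rotation-stable, let $A\in\mathcal A$, and put $R_t=e^{tA}$. For small $t>0$ there is a potential $\phi_t$ such that*
$$f_t=\phi_t-\phi,\qquad \varepsilon_t(x)=\phi_t(x)+\phi_t^*(R_tT(x))-x\cdot R_tT(x)\ge0$$
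*satisfy*
$$\mathbb E|\nabla f_t(X)|^2+\mathbb E\,\varepsilon_t(X)\le Ct^2.\tag{A.1}$$
*Moreover, there are $h_A\in H^1_{\rm loc}(\mathbb R^d)$ and a Borel function $g_A$ such that*
$$h_A(x)=x\cdot AT(x)-g_A(T(x))\quad\text{for almost every }x.\tag{A.2}$$

*Proof.* Put $\delta(t)=\mathbb E[X\cdot(I-R_t)T(X)]$. For a discriminator $\widetilde D$ with potential $\tilde\phi$, define $\tilde\varepsilon$ as above. By (4.1),
$$V(R_tG^*,\widetilde D)-V(G^*,D^*)=\delta(t)-\mathbb E\,\tilde\varepsilon(X).$$
Rotation stability therefore gives, for small $t$ of either sign,
$$0\le\inf_{\tilde\phi}\Big\{\mathbb E\,\tilde\varepsilon(X)+\tfrac\lambda2\mathbb E|\nabla\tilde\phi(X)-\nabla\phi(X)|^2\Big\}\le\delta(t).$$
The smooth function $\delta$ is thus nonnegative near $0$ and vanishes at $0$, so $\delta(t)\le Ct^2$. Choosing $\phi_t$ within $t^2$ of the infimum proves (A.1).

Adding a constant to $\phi_t$ does not change $\varepsilon_t$, so we may assume that $f_t$ has mean zero on the unit ball. By (A1), (A.1) and Poincaré's inequality, $f_t/t$ is bounded in $H^1$ of every ball. Along a sequence $t\to0$, we therefore have $f_t/t\to h_A\in H^1_{\rm loc}$ and $\varepsilon_t/t\to0$ almost everywhere. Since $\phi(x)+\phi^*(T(x))=x\cdot T(x)$,
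$$\frac{f_t(x)}t=x\cdot\frac{R_t-I}{t}T(x)-g_t(T(x))+\frac{\varepsilon_t(x)}t,\qquad g_t(y)=\frac{\phi_t^*(R_ty)-\phi^*(y)}t .$$
Let $g_A$ be the limit of $g_t$ along this sequence where a finite limit exists, and zero elsewhere. This gives (A.2). ∎

For $x,x'\notin\Sigma$, Fenchel's inequality gives $\phi_t(x')-\phi_t(x)\ge(x'-x)\cdot R_tT(x)-\varepsilon_t(x)$. Convexity gives $\phi(x')-\phi(x)\le(x'-x)\cdot T(x')$. Hence
$$f_t(x')-f_t(x)\ge(x'-x)\cdot\big(R_tT(x)-T(x')\big)-\varepsilon_t(x).\tag{A.3}$$

**Proof for the discriminator.** For a unit vector $e$, let $\Sigma_e$ be the set where the one-sided derivatives $\partial_e^-\phi\le\partial_e^+\phi$ differ.

**Claim.** *The orthogonal projection of $\Sigma_e$ onto $e^\perp$ is Lebesgue-null.*

Suppose not. Then, for some $\delta_0>0$, a compact set on which $\partial_e^+\phi-\partial_e^-\phi\ge\delta_0$ has a projection $\Omega$ of positive measure. For $\xi\in\Omega$, let $a(\xi)$ be the lowest point of this compact set above $\xi$. The map $a$ is Borel.

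Since $d\ge6k+2$, we can fix $\kappa\in(0,1)$ with $2k(1+2\kappa)<(d-1)/3$. By (A2), $\mathbb P(|Z|>t^{-\kappa})\le t$ for small $t$. As $G^*$ is Lipschitz, there are $K\le Ct^{-k(1+2\kappa)}$ sets of diameter at most $t^{1+\kappa}$ whose union contains $T(X)$ with probability at least $1-t$. We call these sets cells.

Put $s=t^{2/3}$. Draw $(\xi,r)$ uniformly from $\Omega\times(0,s)$, and set
$$x^\pm=a(\xi)\pm re,\qquad y^\pm=T(x^\pm).$$
Each $x^\pm$ lies in a fixed bounded set and has density at most $Cp/s$. Thus $y^\pm$ is defined almost surely, and it misses all cells with probability at most $Ct^{1/3}$. For every $A\in\mathcal A$, the bound (A.1) and the Cauchy–Schwarz inequality on the segment $[x^-,x^+]$ give
$$\mathbb E\,\varepsilon_t(x^\pm)\le Ct^2/s=Ct^{4/3},\qquad \mathbb E|f_t(x^+)-f_t(x^-)|\le Ct\sqrt s=Ct^{4/3}.$$
By Markov's inequality and Fubini's theorem, we can fix $r$ and a set $\Omega'\subset\Omega$ of at least half the measure with the following property. For all $\xi\in\Omega'$, both $y^\pm$ lie in cells, and for all $A\in\mathcal A$,
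$$\varepsilon_t(x^+)+\varepsilon_t(x^-)+|f_t(x^+)-f_t(x^-)|\le Ct^{4/3}.\tag{A.4}$$

Take $\xi_1,\xi_2\in\Omega'$ such that $y_1^+,y_2^+$ share a cell and $y_1^-,y_2^-$ share a cell. Put
$$v=x_2^+-x_1^+=x_2^--x_1^-,\qquad w=y_1^+-y_1^-.$$
By convexity, $|w|\ge w\cdot e\ge\delta_0$. Apply (A.3) to $(x,x')=(x_1^+,x_2^+)$ and to $(x_2^-,x_1^-)$, and add the results. Using (A.4), $R_t=I+tA+O(t^2)$ and $|y_1^\pm-y_2^\pm|\le t^{1+\kappa}$, we obtain
$$t\,v\cdot Aw\le Ct^{4/3}+Ct^{1+\kappa}|v|.$$
Since $\mathcal A=-\mathcal A$, the same bound holds for $t|v\cdot Aw|$.

Next, $\phi(x_2^\pm)-\phi(x_1^\pm)$ lies between $v\cdot y_1^\pm$ and $v\cdot y_2^\pm$, while $|\phi(x_i^+)-\phi(x_i^-)|\le Cs$. Hence $|v\cdot w|\le Cs+2t^{1+\kappa}|v|$. Now (F4) gives
$$\delta_0|v|\le Ct^{1/3}+Ct^\kappa|v|.$$
For small $t$, it follows that $|\xi_1-\xi_2|\le|v|\le Ct^{1/3}$.

So $\Omega'$ is covered by $K^2$ sets of diameter at most $Ct^{1/3}$. Its measure is at most $CK^2t^{(d-1)/3}$, which tends to zero by the choice of $\kappa$. This contradiction proves the claim.

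Let $\Gamma$ be one of the graphs in (F2). Projection along $e$ is bi-Lipschitz on $\Gamma$ for an open set of directions $e$. For these directions, the claim gives $\mathcal H^{d-1}(\Gamma\cap\Sigma_e)=0$. Choose a basis of such directions. A convex function is differentiable wherever its partial derivatives along a basis exist, so $\mathcal H^{d-1}(\Gamma\cap\Sigma)=0$. Therefore $\mathcal H^{d-1}(\Sigma)=0$.

**Proof for the support.** Let $H=\{y:y\cdot e>\alpha\}$ meet $S$, and put $U=\{x:\partial_e^-\phi(x)>\alpha\}$. This set is open and is preserved by adding positive multiples of $e$. Some gradient of $\phi$ lies in $H$, so every line parallel to $e$ eventually enters $U$. By compactness, any segment can be translated into $U$ along $e$. Thus $U$ is connected, and so is $U\setminus\Sigma$ by (F3). Its image under the continuous map $T$ is a dense subset of $S\cap H$. Hence $S\cap H$ is connected. ∎

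### A.2 Proof of Proposition 1

The listed networks are definable in the real exponential field, which is o-minimal [14]. Hence the closure of $G(\mathbb R^k)$ has a finite partition into $C^2$ submanifolds of dimension at most $k$, in which the frontier of each stratum is a union of strata of smaller dimension [15]. Choose a stratum of the largest dimension among those meeting $S_G$. Near a point of this intersection, $S_G$ meets no other stratum. The chosen stratum is locally contained in a $k$-dimensional submanifold, so $G$ is regular.

If $G$ has finitely many affine pieces, take a minimal finite cover of $S_G$ by $k$-dimensional affine subspaces. Some point of $S_G$ lies in only one of them, and a neighborhood of that point misses the others. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *Let $L$ be a linear space of real symmetric $k\times k$ matrices, none of which has a largest eigenvalue that is both positive and simple. Then $\dim L\le\lfloor k/2\rfloor^2$.*

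*Proof.* We use induction on $k$. We may assume $L\ne0$, which forces $k\ge2$. Put $n=\lfloor k/2\rfloor$. Among the matrices of $L$ with largest eigenvalue $1$, choose $B$ for which its multiplicity $r\ge2$ is smallest. Let $K$ be the eigenspace, and give $K^\perp$ the inner product $\langle w,w'\rangle_B=w\cdot(I-B)^{-1}w'$.

Let $F\in L$. For small $s$, exactly $r$ eigenvalues of $B+sF$ are near $1$, and by minimality they coincide. Their common value $1+\alpha s+\beta s^2+\cdots$ and their spectral projection are analytic in $s$. Applying this projection to $v\in K$ gives an eigenvector $v+sv_1+s^2v_2+\cdots$.

The first-order term of the eigenvalue equation is
$$F'v:=Fv-\alpha v=(I-B)v_1\in K^\perp.$$
The second-order term, paired with $v$, is $v_1\cdot F'v=\beta|v|^2$. Therefore
$$\langle F'v,F'v\rangle_B=\beta|v|^2\quad\text{for all }v\in K.\tag{A.5}$$

Fix orthonormal $v,\bar v\in K$. If $Fv=0$, then $\alpha=\beta=0$, so $F$ vanishes on $K$. The kernel of the map $F\mapsto Fv$ is thus a space of matrices on $K^\perp$ that satisfies the hypothesis. By induction, its dimension is at most $(n-1)^2$. The image lies in $\mathbb Rv\oplus W$, where $W=\{F'v:F\in L\}\subset K^\perp$.

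Suppose $\dim W>2n-2$. Then $k=2n+1$, $r=2$ and $W=K^\perp$. By (A.5) and polarization, $F'v\mapsto F'\bar v$ is a well-defined linear isometry of $K^\perp$ that sends every vector to an orthogonal one. Such a map has no real eigenvector, which is impossible in odd dimension. Hence
$$\dim L\le(n-1)^2+1+(2n-2)=n^2.\qquad∎$$

**Normal coordinates.** After an orthogonal change of coordinates and after shrinking $O$, the nonempty set $S\cap O$ lies in the image of
$$\gamma(z)=(z,q(z)),\qquad q\in C^2(\mathbb R^k,\mathbb R^{d-k}).$$
If $G^*$ is flat somewhere, we take $q$ affine. Primes on $q$ and $\gamma$ denote Jacobian matrices.

Since $\mathbb P(T(X)\in O)>0$, Fubini's theorem gives $\bar m\in\mathbb R^{d-k}$ and a Borel set $\Omega\subset\mathbb R^k$ of positive measure such that
$$x_\xi:=(\xi,\bar m)\notin\Sigma,\qquad y_\xi:=T(x_\xi)\in O\qquad(\xi\in\Omega).$$
Let $u(\xi)=\phi(\xi,\bar m)$, so that $y_\xi=\gamma(z)$ with $z=\nabla u(\xi)$. By Alexandrov's theorem [12, Theorem 14.25], we may assume that at every $\xi\in\Omega$ the function $u$ has a second-order expansion with Hessian $M\succeq0$, and that $\nabla u$ is differentiable there relative to $\Omega$.

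For $\xi\in\Omega$ and $m\in\mathbb R^{d-k}$, define
$$\eta=(-q'(z)^Tm,\ m),\qquad \Phi(\xi,m)=x_\xi+\eta,$$
$$Q(m)=\sum_i m_i\nabla^2q_i(z),\qquad B(m)=M^{1/2}Q(m)M^{1/2},\qquad J=I-Q(m)M.$$
The vector $\eta$ is normal to the graph at $y_\xi$. Put
$$L_\xi=\{B(m):m\in\mathbb R^{d-k}\},\qquad \mathcal P_\xi=\{m:B(m)\prec I\},\qquad \mathcal P=\{(\xi,m):\xi\in\Omega,\ m\in\mathcal P_\xi\}.$$

The map $\Phi$ is differentiable relative to $\mathcal P$. Its differential is block triangular with diagonal blocks $J$ and $I$, and $\det J=\det(I-B(m))>0$.

Consequently, $\mathcal P$ is a countable union of Borel sets on which $\Phi$ is bi-Lipschitz. To see this, consider for each integer $i$ the points $a\in\mathcal P$ such that $|a-b|/i\le|\Phi(a)-\Phi(b)|\le i|a-b|$ for all $b\in\mathcal P$ with $|a-b|<1/i$. Cut this set into pieces of diameter less than $1/i$.

**Claim 1.** *For almost every $\xi\in\Omega$, we have $y_\xi\in\partial\phi(\Phi(\xi,m))$ for all $m\in\mathcal P_\xi$.*

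By Theorem 1 and the bi-Lipschitz decomposition, $\mathcal P\cap\Phi^{-1}(\Sigma)$ is $\mathcal H^{d-1}$-null. By Eilenberg's inequality [16, 2.10.25], its section $\mathcal N_\xi\subset\mathcal P_\xi$ is $\mathcal H^{d-k-1}$-null for almost every $\xi$. Fix such a $\xi$. Since $\mathcal P_\xi$ is open and convex, (F3) shows that $\mathcal P_\xi\setminus\mathcal N_\xi$ is connected and dense in it.

The set $\mathcal F=\{m:y_\xi\in\partial\phi(\Phi(\xi,m))\}$ is closed and contains $0\in\mathcal P_\xi\setminus\mathcal N_\xi$. It therefore suffices to show that every $m\in\mathcal F\cap(\mathcal P_\xi\setminus\mathcal N_\xi)$ is an interior point of $\mathcal F$.

Since $B(m)\prec I$, we can choose $\epsilon>0$ so that $M_\epsilon=M+\epsilon I$ satisfies $Q(m)\prec M_\epsilon^{-1}$. For small $\zeta$,
$$u(\xi+\zeta)\le u(\xi)+z\cdot\zeta+\tfrac12\zeta^TM_\epsilon\zeta.$$
Let $\tilde y=\gamma(z+\Delta)$ with $\Delta$ small. Testing the supremum defining $\phi^*(\tilde y)$ at $(\xi+M_\epsilon^{-1}\Delta,\bar m)$ gives
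$$\phi^*(\tilde y)\ge\phi^*(y_\xi)+x_\xi\cdot(\tilde y-y_\xi)+\tfrac12\Delta^TM_\epsilon^{-1}\Delta.$$
Put $\tilde x=\Phi(\xi,\tilde m)$. By Taylor's formula for $q$, uniformly for $\tilde m$ near $m$ and for small $\Delta$,
$$[\phi^*(\tilde y)-\tilde x\cdot\tilde y]-[\phi^*(y_\xi)-\tilde x\cdot y_\xi]\ge\tfrac12\Delta^T\big(M_\epsilon^{-1}-Q(\tilde m)\big)\Delta-o(|\Delta|^2)\ge0.\tag{A.6}$$

Now choose $\tilde y\in\partial\phi(\tilde x)\cap S$. Since $\Phi(\xi,m)\notin\Sigma$, fact (F1) shows that $\tilde y\to y_\xi$ as $\tilde m\to m$. So $\tilde y$ lies on the graph and (A.6) applies. The point $\tilde y$ minimizes $y\mapsto\phi^*(y)-\tilde x\cdot y$, and by (A.6) so does $y_\xi$. Hence $\tilde m\in\mathcal F$, which proves the claim.

**Claim 2.** *For almost every $\xi\in\Omega$, the affine hull of $S$ has dimension at most $k+\dim L_\xi$.*

If $B(m)=0$, the whole line $\mathbb Rm$ lies in $\mathcal P_\xi$. Claim 1 and the monotonicity of $\partial\phi$ then give
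$$(T(x)-y_\xi)\cdot(x-x_\xi-s\eta)\ge0\qquad\text{for all }x\notin\Sigma,\ s\in\mathbb R.$$
Thus $(T(x)-y_\xi)\cdot\eta=0$, and so $S\subset y_\xi+\eta^\perp$. These vectors $\eta$ form a space of dimension $d-k-\dim L_\xi$, which proves the claim.

If $q$ is affine, then $L_\xi=0$. This proves the second part of the theorem. The first part follows from Claim 2, Lemma 2 and the next claim.

**Claim 3.** *For almost every $\xi\in\Omega$, no matrix in $L_\xi$ has a positive simple largest eigenvalue.*

By Claim 1, $T(\Phi(\xi,m))=y_\xi$ on a subset of full measure in $\mathcal P$. The map $\Phi$ is injective on this subset: the point $\Phi(\xi,m)$ determines $m$ and $y_\xi$, hence $\eta$, hence $\xi$. By the bi-Lipschitz decomposition, we may pull back (A.2):
$$h_A\circ\Phi=\Phi\cdot Ay_\xi-g_A(y_\xi)\quad\text{almost everywhere on }\mathcal P.$$

A Sobolev function is approximately differentiable almost everywhere, with approximate gradient equal to its weak gradient. So $h_A\circ\Phi$ is approximately differentiable almost everywhere on $\mathcal P$, and the chain rule holds. The term $g_A(y_\xi)$ is then approximately differentiable too. It does not depend on $m$, so neither does its approximate $\xi$-gradient, which we call $b_A(\xi)$.

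Let $\pi$ be the projection onto the first $k$ coordinates. Differentiating in $\xi$ gives
$$J^T\pi(\nabla h_A-AT)(\Phi)=\beta_A,\qquad \beta_A:=M\gamma'(z)^TA^T\Phi-b_A(\xi).$$
The field $\nabla h_A-AT$ is locally square integrable. The area formula and Fubini's theorem therefore show that, for almost every $\xi$ and all $A\in\mathcal A$,
$$m\longmapsto|J^{-T}\beta_A|^2\det J\quad\text{is integrable on bounded subsets of }\mathcal P_\xi.\tag{A.7}$$

Fix such a $\xi$, and note that $\beta_A$ is affine in $m$. Let $\ell(m)$ be the largest eigenvalue of $B(m)$, so that $\mathcal P_\xi=\{\ell<1\}$. Suppose $\ell(m_0)$ is positive and simple. After scaling, $\ell(m_0)=1$.

Near $m_0$, the function $\ell$ and a unit eigenvector $v(m)$ are smooth. Homogeneity gives $m_0\cdot\nabla\ell(m_0)=1$. Hence, near $m_0$, the set $\Gamma=\{\ell=1\}$ is a smooth hypersurface of dimension $d-k-1$.

Put $\theta=Q(m)M^{1/2}v(m)\in\mathbb R^k$. Then
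$$J\theta=(1-\ell)\theta,\qquad M\theta=\ell M^{1/2}v\ne0.$$
Since $\ell$ is simple, $\det J\ge c_0(1-\ell)$ on $\mathcal P_\xi$ near $m_0$, for some $c_0>0$. There we have
$$|J^{-T}\beta_A|^2\det J\ge\frac{(J^{-1}\theta\cdot\beta_A)^2}{|\theta|^2}\det J\ge c_0\frac{(\theta\cdot\beta_A)^2}{|\theta|^2(1-\ell)}.$$
The function $1/(1-\ell)$ is not integrable on $\mathcal P_\xi$ near any point of $\Gamma$. So (A.7) forces $\theta\cdot\beta_A=0$ on $\Gamma$.

Let $\tau=\gamma'(z)M\theta$, a nonzero tangent vector. We have shown that on $\Gamma$,
$$\eta\cdot A\tau=b_A(\xi)\cdot\theta-x_\xi\cdot A\tau\quad(A\in\mathcal A),\qquad\eta\cdot\tau=0.$$
By (F4), these linear equations determine $\eta$, and hence $m$, as a smooth function of $\theta$ on $\{M\theta\ne0\}$. Thus $\Gamma$ lies in a smooth image of an open subset of $\mathbb R^k$. This is impossible because $d-k-1>k$. The claim and the theorem follow. ∎

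### A.4 Proof of Corollary 1

At a $\lambda$-proximal equilibrium,
$$\tfrac12W_2^2(P_X,P_{G^*(Z)})\le V_\lambda^{\rm prox}(G,D^*)\le\tfrac12W_2^2(P_X,P_{G(Z)})\qquad(G\in\mathcal G).$$
A distribution on an $r$-dimensional affine subspace has squared distance at least $\operatorname{PCA}(r)$ from $P_X$. Both cases therefore contradict Theorem 2.

For the last statement, note that $\operatorname{PCA}(k)>0$ by (A1). Approximate $P_X$ in $W_2$ by a finitely supported law, and realize this law as a step function of $Z_1$. Replacing the steps by steep ramps gives a one-hidden-layer ReLU network whose error is below $\operatorname{PCA}(k)$. ∎

### A.5 Proof of Theorem 3

**The data and the discriminator.** Let $\mathbb H$ be the space of traceless Hermitian $(n+1)\times(n+1)$ matrices with the Frobenius inner product. Its real dimension is $n^2+2n$. Write
$$x=(x_1,x_2,x_3)\in\mathbb H\oplus\mathbb R^{k-2n}\oplus\mathbb R^{d-k-n^2}.$$
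Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $x_1$. When $n=0$, all terms involving $x_1$ are omitted. Define
$$\phi(x)=\ell_1(x_1)+\tfrac14|x_2|^2,\qquad D^*(x)=\tfrac12|x|^2-\phi(x),\qquad p\propto e^{-D^*}.$$
Then $\phi$ is convex, (A1) holds, and $p(x)\le\omega(x):=Ce^{-|x|^2/8}$. If $v$ is a unit top eigenvector of $x_1$, then almost everywhere
$$T(x)=\big(vv^*-\tfrac1{n+1}I,\ \tfrac12x_2,\ 0\big).$$
By unitary invariance, $vv^*$ is uniform on $\mathbb{CP}^n$ under $p$. It is independent of $X_2\sim\mathcal N(0,2I)$, and $\mathbb EX=\mathbb ET(X)=0$. The support of $T(X)$ is a smooth $k$-manifold with affine hull $\mathbb H\oplus\mathbb R^{k-2n}$, which has dimension $k+n^2$.

**The generator.** Write $Z=(\zeta,Z')\in\mathbb C^n\times\mathbb R^{k-2n}$. The distribution function of $|\zeta|$ is
$$F(r)=1-e^{-r^2/2}\sum_{i<n}\frac{(r^2/2)^i}{i!}.$$
With $\rho=F(|\zeta|)^{1/(2n)}$, put
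$$v(\zeta)=\Big(\rho\,\frac{\zeta}{|\zeta|},\ \sqrt{1-\rho^2}\Big),\qquad G^*(Z)=\big(v(\zeta)v(\zeta)^*-\tfrac1{n+1}I,\ Z'/\sqrt2,\ 0\big).$$
The map $v$ extends smoothly to $0$. Its derivative is bounded because $F'/\sqrt{1-F}\to0$ at infinity, so $G^*$ is Lipschitz.

The first $n$ coordinates of $v(\zeta)$ are uniform on the unit ball of $\mathbb C^n$. So are those of a uniform unit vector in $\mathbb C^{n+1}$, after its phase is chosen to make the last coordinate positive. Hence $G^*(Z)$ has the law of $T(X)$, and $D^*$ is optimal for $G^*$.

**The response.** For $R\in O(d)$, put $\phi_R(x)=\phi(R^Tx)$ and $p_R(x)=p(R^Tx)$. Answer the deviation $RG^*+b$ with the potential $\tilde\phi(x)=\phi_R(x)+b\cdot x$. Since $\tilde\phi^*(Ry+b)=\phi^*(y)$, equation (4.1) gives
$$V(RG^*+b,\widetilde D)-V(G^*,D^*)=\tfrac12|b|^2+\mathbb E[\phi(X)-\phi_R(X)]=\tfrac12|b|^2+\operatorname{KL}(p\,\|\,p_R).$$
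The proximal penalty is at most $\lambda|b|^2+\lambda\Psi(R)$, where
$$\Psi(R)=\mathbb E|\nabla\phi_R(X)-\nabla\phi(X)|^2.$$
The theorem therefore holds for $0<\lambda\le\min(1/2,1/C_1)$ once we prove the following.

**Claim.** *There is $C_1>0$ such that $\Psi(R)\le C_1\operatorname{KL}(p\,\|\,p_R)$ for all $R\in O(d)$.*

Let $H=\{R:\phi_R=\phi\}$, a closed subgroup with Lie algebra $\mathfrak h$. Both sides depend only on the coset $RH$. Outside a neighborhood of $H$, the divergence has a positive lower bound by compactness, while $\Psi$ is bounded. It thus suffices to treat $R=e^A$ for small skew-symmetric $A\perp\mathfrak h$.

For the lower bound, let $A_i\to0$ in $\mathfrak h^\perp$ with $A_i/|A_i|\to A$. The inequality $\operatorname{KL}(p\,\|\,p_R)\ge\int(\sqrt p-\sqrt{p_R})^2$ and Fatou's lemma give
$$\liminf_i|A_i|^{-2}\operatorname{KL}(p\,\|\,p_{e^{A_i}})\ge\tfrac14\mathbb E\big[(\nabla\phi(X)\cdot AX)^2\big].$$
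The right side is positive. Otherwise the locally Lipschitz function $\phi$ would be invariant under all $e^{sA}$, and the unit vector $A$ would lie in $\mathfrak h$. Hence $\operatorname{KL}(p\,\|\,p_{e^A})\ge c_1|A|^2$ for small $A\in\mathfrak h^\perp$, with $c_1>0$.

For the upper bound, $\phi$ is smooth outside the set $\{\ell_1=\ell_2\}$, which has codimension three. Second-order eigenvalue perturbation gives
$$\|\nabla^2\phi\|\le\tfrac12+\frac2{\ell_1-\ell_2}.$$
By Weyl's integration formula, Lebesgue measure on $\mathbb H$ has eigenvalue density proportional to $\prod_{i<j}(\ell_i-\ell_j)^2$. This factor cancels the squared singularity, so
$$|T|+|x|\,\|\nabla^2\phi\|\in L^2(\omega).$$
For almost every $x$, the arc $\{e^{-sA}x:0\le s\le1\}$ avoids the singular set. Differentiate $\nabla\phi_{e^{sA}}(x)=e^{sA}T(e^{-sA}x)$ along this arc. Minkowski's inequality and the rotation invariance of $\omega$ then give
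$$\Psi(e^A)^{1/2}\le|A|\,\big\||T|+|x|\,\|\nabla^2\phi\|\big\|_{L^2(\omega)}\le C|A|.$$
Together with the lower bound, this proves the claim and the theorem. ∎
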